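\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\alph*)},noitemsep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\gauss}{\mathcal{N}_n}
\newcommand{\GSA}{\mathrm{GSA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

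\title{A dichotomy for agnostic learning of convex concepts\\ via Gaussian surface area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pesenti, Slot and Wiedmer (2026) show that concepts of Gaussian surface area $\Gamma$ can be agnostically learned under Gaussian marginals in time $n^{\tilde O(\Gamma^2/\e^2)}$. We ask which classes have bounded surface area, and whether any others can be learned efficiently. We answer both questions for the sublevel sets of any family of convex functions that is closed under nonnegative combinations and affine substitutions. Either the surface area is $O(1)$, and the class is agnostically learnable in time $n^{\tilde O(1/\e^2)}$; or it is $\Theta(n^{1/4})$, and every algorithm needs $2^{\Omega(\sqrt n)}$ examples, even without noise. The univariate members of the family decide which case holds. The main step is a dimension-free bound on the surface area of the sublevel sets of any convex function whose Bregman divergence is symmetric up to a constant factor. For every $1<p<\infty$, it covers all sections and projections of $\ell_p$-balls, and two-layer networks of arbitrary width with activation $|t|^p$ and nonnegative output weights.
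\end{abstract}

\section{Introduction}

In the \emph{agnostic} model of~\cite{KSS94}, a learner receives independent examples $(x,y)\in\R^n\times\{\pm1\}$ with arbitrary labels, and has to compete with a fixed concept class $\mC$. It learns $\mC$ to excess error $\e$ if, with high probability, its hypothesis misclassifies a fresh example with probability at most $\mathrm{opt}+\e$. Here $\mathrm{opt}$ is the least error of a concept in $\mC$, and the case $\mathrm{opt}=0$ is PAC learning. Throughout, $x$ has the standard Gaussian distribution $\gauss$. We write $\gamma(K)$ for the Gaussian mass of a set $K$, and we identify a concept with the set on which it equals $1$.

\subsubsection*{Polynomial regression and Gaussian surface area}

The main algorithm in this setting is $L_1$-polynomial regression~\cite{KKMS08}. Klivans, O'Donnell and Servedio~\cite{KOS08} bounded its running time in terms of the \emph{Gaussian surface area}
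\[
 \GSA(K)=\lim_{r\downarrow0}\frac{\gamma(K_r\setminus K)}{r},\qquad K_r=\{x:\dist(x,K)\le r\}.
\]
Pesenti, Slot and Wiedmer~\cite[Corollary 1.3]{PSW26} sharpened this: a class with surface area at most $\Gamma$ is agnostically learnable in time $n^{\tilde O(\Gamma^2/\e^2)}\,\mathrm{poly}(1/\e)$. The exponent is nearly optimal for statistical query (SQ) algorithms~\cite{DKPZ21}. Surface area bounds also give nonnegative approximating polynomials~\cite{LMZ26} and learners that tolerate contamination~\cite{KSTV26}.

\subsubsection*{Which classes have bounded surface area?}

For fixed $\e$, these results give polynomial time when $\Gamma$ does not grow with $n$. Two general theorems provide such a bound. Intersections of $k$ halfspaces have surface area $O(\sqrt{\log k})$, by an argument of Nazarov (see~\cite{KOS08}), and polynomial threshold functions of degree $k$ have surface area $O(k)$, by a theorem of Kane~\cite{Kan11}. Both restrict the description of the concept. Neither gives a uniform bound for
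\begin{equation}\label{eq:example}
 \Big\{x\in\R^n:\ \sum_{j=1}^m|\ip{w_j}{x}+b_j|^p\le1\Big\}
\end{equation}
when $m$ is arbitrary and $p$ is not an even integer. To our knowledge, the best bound for these sets was the bound $O(n^{1/4})$ of Ball~\cite{Bal93}, which holds for all convex sets. It leads to running time $2^{\tilde O(\sqrt n)}$.

There is also the converse question. Bounded surface area is sufficient for efficient learning, and one would like to know when it is necessary, for all algorithms and not only SQ algorithms.

\subsubsection*{A criterion on lines}

We settle both questions for classes of sublevel sets of convex functions, provided the functions may be added and composed with affine maps. The answer depends only on the restrictions of the functions to lines. If these can be arbitrarily flat on one side of a point and steep on the other, the class is as hard to learn as the class of all convex sets. \emph{Otherwise its surface area is bounded in all dimensions at once.} There is no intermediate behavior. Table~\ref{tab} lists some consequences.

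\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
\textbf{concept class} & \textbf{GSA} (previous) & \textbf{GSA} (here) & \textbf{learning}\\
\hline
positive networks, activation $|t|^p$ & $O(n^{1/4})$ & $O_p(1)$ & time $n^{\tilde O(1/\e^2)}$\\
sections, projections of $\ell_p$-balls & $O(n^{1/4})$ & $O_p(1)$ & time $n^{\tilde O(1/\e^2)}$\\
sections of Schatten-$p$ balls & $O(n^{1/4})$ & $O_p(1)$ & time $n^{\tilde O(1/\e^2)}$\\
\hline
any balanced convex family & $O(n^{1/4})$ & $\Theta(1)$ & time $n^{\tilde O(1/\e^2)}$\\
any other convex family & $O(n^{1/4})$ & $\Theta(n^{1/4})$ & $2^{\Omega(\sqrt n)}$ examples\\
\hline
\end{tabular}
\caption{The largest surface area in a class, and the complexity of learning it. In the first three rows, $p\in(1,\infty)$ is fixed and not an even integer. The previous bounds are from~\cite{Bal93}.}
\label{tab}
\end{table}

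\subsection{Main results}

The \emph{Bregman divergence} of a differentiable convex function $F:\R^n\to\R$ is
\[
 D(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}\ \ge0.
\]

\begin{definition}
Let $\kappa\ge1$. A convex function $F:\R^n\to\R$ is \emph{$\kappa$-balanced} if it is differentiable and $D(y,x)\le\kappa\,D(x,y)$ for all $x,y$.
\end{definition}

A convex function is $\kappa$-balanced if and only if its restriction to every line is. Nonnegative combinations and affine substitutions preserve the property, with the same $\kappa$. The condition is known from the study of the Monge--Amp\`ere equation, as a form of the engulfing property~\cite{FM04}, and from optimization, where $1/\kappa$ is the symmetry coefficient of~\cite{BBT17}. Our main result is that it controls surface area.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there is a constant $C(\kappa)$ such that, for every $n$ and every $\kappa$-balanced $F:\R^n\to\R$,
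\[
 \GSA(\{F\le0\})\le C(\kappa).
\]
\end{theorem}

The central step of the proof is that the gradient of a balanced function is noise stable. Write $T_\rho g(x)=\E_{Y\sim\gauss}\,g(\rho x+\sqrt{1-\rho^2}\,Y)$ for the Ornstein--Uhlenbeck operator.

\begin{proposition}\label{prop:stable}
For every $\kappa\ge1$ there is a $\rho\in(0,1)$ such that, for every $n$, every $\kappa$-balanced $F:\R^n\to\R$ and $X\sim\gauss$,
\[
 \E|T_\rho\nabla F(X)|^2\ge\tfrac12\,\E|\nabla F(X)|^2
 \qquad\text{and}\qquad
 \E|\nabla F(X)|^2\le\frac{2}{1-\rho^2}\Var F(X).
\]
\end{proposition}

The second inequality reverses the Gaussian Poincar\'e inequality. In the language of~\cite{Cha14}, balanced functions are never superconcentrated.

A \emph{convex family} $\mF=(\mF_n)_{n\ge1}$ consists of sets $\mF_n$ of convex functions $\R^n\to\R$. We require that it contains the affine functions, and that it is closed under nonnegative linear combinations and under composition with affine maps $\R^m\to\R^n$. Its concept class is $\mC_n(\mF)=\{\{F\le0\}:F\in\mF_n\}$. We call $\mF$ \emph{balanced} if there is one $\kappa$ for which all members of $\mF_1$ are $\kappa$-balanced.

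\begin{theorem}\label{thm:dich}
Let $\mF$ be a convex family.
\begin{enumerate}
\item If $\mF$ is balanced, then $\mC_n(\mF)$ has surface area $O(1)$, and $L_1$-polynomial regression agnostically learns it in time $n^{\tilde O(1/\e^2)}\,\mathrm{poly}(1/\e)$. The constants depend only on $\kappa$.
\item Otherwise, the supremum of the surface area over $\mC_n(\mF)$ is $\Theta(n^{1/4})$, and PAC learning $\mC_n(\mF)$ to a small absolute constant error, with probability $0.9$, requires $2^{\Omega(\sqrt n)}$ examples.
\end{enumerate}
\end{theorem}

For a convex family, three properties are therefore equivalent: bounded surface area, agnostic learning in polynomial time for each fixed $\e$, and PAC learning from $2^{o(\sqrt n)}$ examples for each fixed $\e$.

For a convex activation $\psi:\R\to\R$, a \emph{positive network} is a set $\{\ell_0+\sum_{j=1}^ma_j\psi(\ell_j)\le0\}$, where the $\ell_j$ are affine functions, $a_j\ge0$, and $m$ is arbitrary.

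\begin{corollary}\label{cor:examples}
Fix $1<p<\infty$. The following classes have surface area $O_p(1)$, and are agnostically learnable in time $n^{\tilde O(1/\e^2)}\,\mathrm{poly}(1/\e)$:
\begin{enumerate}
\item positive networks with activation $|t|^p$;
\item the sets $\{x:\|Ax+Bz+a\|_p\le1\text{ for some }z\}$, with $A,B,a$ of any size;
\item the sets $\{x:\tr|A_0+\sum_ix_iA_i|^p\le1\}$, with symmetric matrices $A_i$ of any size.
\end{enumerate}
In contrast, positive networks with activation $|t|$, $\max(t,0)^p$, $\log(1+e^t)$ or $e^t$ require $2^{\Omega(\sqrt n)}$ examples.
\end{corollary}

\subsubsection*{Optimality and limitations}

Both cases of Theorem~\ref{thm:dich} are tight up to logarithmic factors in the exponent. Every class $\mC_n(\mF)$ contains the halfspaces, which have SQ complexity $n^{\Omega(1/\e^2)}$~\cite{DKPZ21}. It is contained in the convex sets, which can be learned in time $n^{\tilde O(\sqrt n/\e^2)}$~\cite{PSW26}. We do not determine the growth of $C(\kappa)$. We also leave open whether the dichotomy holds for classes of convex sets that are only closed under affine substitutions.

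\subsection*{Outline}
Section~\ref{sec:prelim} collects facts on balanced functions and Gaussian couplings. Section~\ref{sec:proof} proves Proposition~\ref{prop:stable} and Theorem~\ref{thm:main}, and Section~\ref{sec:dich} derives the dichotomy. Section~\ref{sec:compare} relates our arguments to earlier ones.

\section{Balanced functions and Gaussian couplings}\label{sec:prelim}

From now on $F$ is $\kappa$-balanced and $\alpha=1/\kappa$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\|Z\|=(\E|Z|^2)^{1/2}$ for a random vector $Z$. A \emph{Gaussian} is a random vector with law $\gauss$. We enlarge the probability space whenever we need a new coupling.

\subsection{Balanced functions}

The three lemmas in this subsection are elementary, and are proved in Appendix~\ref{app}. Write $\phi_x(v)=D(x+v,x)$.

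\begin{lemma}\label{lem:geom}
For all $x,y,z,v\in\R^n$ and $\lambda>0$:
\begin{enumerate}
\item $\phi_x(\lambda v)\le\max(\lambda^{1+\alpha},\lambda^{1+\kappa})\,\phi_x(v)$;
\item $|\ip{\nabla F(y)-\nabla F(x)}{v}|\le\lambda^{-1}D(x,y)+C\max(\lambda^\alpha,\lambda^\kappa)\,\phi_x(v)$;
\item $D(z,y)\le C\,(D(z,x)+D(x,y))$.
\end{enumerate}
\end{lemma}

We measure the variation of $F$ near $x$ by the continuous functions
\[
 \Omega(x)=\max_{|v|\le1}\phi_x(v),\qquad \Lambda(x)=|\nabla F(x)|+\Omega(x).
\]

\begin{lemma}\label{lem:local}
Let $x,y\in\R^n$ and $d=|x-y|$. Then:
\begin{enumerate}
\item $|F(y)-F(x)|\le\Lambda(x)\,d\max(1,d^\kappa)$;
\item $|\nabla F(y)-\nabla F(x)|\le C\Lambda(x)\max(d^\alpha,d^\kappa)$;
\item $\Lambda(y)\le C(1+d)^\kappa\Lambda(x)$.
\end{enumerate}
\end{lemma}

In particular, $F$ and $\nabla F$ grow polynomially and have Gaussian moments of all orders.

For $s>0$, the \emph{proximal point} $J_sx$ is the minimizer of $y\mapsto F(y)+|y-x|^2/(2s)$. Put $p_s(x)=\nabla F(J_sx)$ and $\ell_s(x)=D(x,J_sx)$. A number is \emph{dyadic} if it equals $2^j$ for some $j\in\mathbb Z$.

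\begin{lemma}\label{lem:prox}
For all $x,y\in\R^n$ and $s>0$:
\begin{enumerate}
\item $|p_s(x)-p_s(y)|\le|x-y|/s$;
\item $D(y,x)\le C\big(\ell_s(x)+\ell_s(y)+\ip{p_s(x)-p_s(y)}{x-y}\big)$;
\item $\sum_{t\text{ dyadic}}\ell_t(x)/t\le|\nabla F(x)|^2$.
\end{enumerate}
\end{lemma}

\subsection{Entropy and transport}

Write $\KL(\mu)$, or $\KL(Z)$ when $Z\sim\mu$, for the relative entropy of $\mu$ with respect to $\gauss$. Write $I(\cdot\,;\cdot)$ for mutual information.

\begin{fact}[{\cite{Tal96}}]\label{fact:tal}
Every random vector $Z$ can be coupled with a Gaussian $Z^0$ so that $\|Z-Z^0\|^2\le2\KL(Z)$.
\end{fact}

Applying this to the conditional law of $Z$ given a random element $\xi$, we get a Gaussian $Z^0$ that is \emph{independent of $\xi$}, with
\begin{equation}\label{eq:condtal}
 \|Z-Z^0\|^2\le2\KL(Z)+2I(Z;\xi).
\end{equation}
Let $\mu_A$ denote $\mu$ conditioned on a set $A$. The chain rule gives $\mu(A)\KL(\mu_A)+\mu(A^c)\KL(\mu_{A^c})\le\KL(\mu)+\log2$. Hence
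\begin{equation}\label{eq:cond}
 \log\frac1{\gamma(A)}\le\KL(\mu_A)\le\frac{\KL(\mu)+\log2}{\mu(A)}.
\end{equation}
Applying Fact~\ref{fact:tal} to $Z$ and to $\gamma_A$ gives
\begin{equation}\label{eq:dist}
 \|\dist(Z,A)\|\le\sqrt{2\KL(Z)}+\sqrt{2\log(1/\gamma(A))}.
\end{equation}

\begin{fact}[{\cite{GSV05}}]\label{fact:immse}
Let $\|V\|<\infty$, let $G$ be a Gaussian independent of $V$, and put $Y_h=\sqrt h\,V+G$. Then
\[
 I(V;Y_h)=\frac12\int_0^h\|V-\E[V\mid Y_s]\|^2\,ds,\qquad \KL(Y_h)=\frac h2\|V\|^2-I(V;Y_h).
\]
\end{fact}

\subsection{Surface area of convex sets}

For a closed convex set $K$ and $r>0$, let $K_{-r}$ be the set of centers of closed balls of radius $r$ contained in $K$. If $K\ne\R^n$, the sets $K_t$, $t\in\R$, are the sublevel sets of the signed distance to $\partial K$, which is a convex function. Since $\gamma$ is log-concave~\cite{Pre73}, the function $t\mapsto\log\gamma(K_t)$ is concave. If $\gamma(K)>0$, its right derivative at $0$ is $\GSA(K)/\gamma(K)$. Thus, for all $r>0$,
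\begin{equation}\label{eq:prekopa}
 \frac1r\log\frac{\gamma(K_r)}{\gamma(K)}\ \le\ \frac{\GSA(K)}{\gamma(K)}\ \le\ \frac1r\log\frac{\gamma(K)}{\gamma(K_{-r})}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By~\eqref{eq:prekopa}, it suffices to find enough Gaussian mass deep inside $K=\{F\le0\}$. We reach it by starting in $K$ and taking a step of gradient descent. This requires two things. The gradient must be noise stable, so that the step does not compress the measure too much (Section~\ref{sec:stable}). It must also not be too small on $K$ (Section~\ref{sec:nondeg}). Both facts rest on one lemma, which we prove first.

\subsection{A decoding lemma}

Suppose that a random vector $V$ is almost orthogonal to every long displacement that takes $X$ to a Gaussian. We show that $V$ is then determined, up to a small error, by a limited amount of information.

\begin{lemma}\label{lem:decode}
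Let $b\in(0,1)$ and $\eta,R>0$. Let $X,V$ be random vectors with $\KL(X)\le R^2$ and $\|V\|\le1$. Suppose that for every $r\ge R$ and every Gaussian $W$ with $\|W-X\|\le r$, defined on any enlargement of the probability space,
\[
 |\E\ip{V}{W-X}|\le\eta R^br^{1-b}.
\]
Then there is a random vector $\hat V$ with $\|\hat V\|\le1$ such that:
\begin{enumerate}
\item $\|V-\hat V\|^2\le C_b\sqrt\eta$, where $C_b$ depends only on $b$;
\item for every random vector $Z$ on the original space, there is a Gaussian $Z^0$ independent of $\hat V$ with $\|Z-Z^0\|^2\le2\KL(Z)+R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde B$ be a Brownian motion independent of the original space, and observe $\xi_\tau=\tau V+\tilde B_\tau$. Let $\mG_\tau$ be generated by the observations up to time $\tau$; the last one, $\xi_\tau$, is a sufficient statistic for $V$. Put $V_\tau=\E[V\mid\mG_\tau]$ and $g(\tau)=\|V-V_\tau\|^2$. The function $g$ is nonincreasing, and $g(\tau)\le\min(1,n/\tau)$.

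For $Z$ on the original space, Fact~\ref{fact:immse} gives $I(Z;\mG_\tau)\le I(V;\xi_\tau)\le\tau/2$. By~\eqref{eq:condtal}, there is a Gaussian $Z^0$ independent of $\mG_\tau$ with
\begin{equation}\label{eq:forget}
 \|Z-Z^0\|^2\le2\KL(Z)+\tau.
\end{equation}
We set $\hat V=V_{R^2}$, which proves (b).

For (a), we may assume $\eta\le1$. Fix an integer $j\ge0$ and put
\[
 T=4^jR^2,\qquad\theta=\sqrt\eta\,2^{-bj/2},\qquad h=\theta^2T.
\]
We will show that $g(T)-g(4T)\le11\theta$. Summing over $j$ then proves (a).

Since $\int_0^T(g(\tau)-g(\tau+h))\,d\tau\le h$, there is a $\tau\in[0,T]$ with $g(\tau)-g(\tau+h)\le h/T$. By~\eqref{eq:forget}, there is a Gaussian $W^0$ independent of $\mG_{4T}$ with $\|W^0-X\|^2\le6T$. Using fresh randomness, draw $V^*$ from the conditional law of $V$ given $\mG_{4T}$, and set
\[
 Y=W^0+\sqrt h\,(V^*-V_\tau).
\]
The displacement $Y-W^0$ is correlated with $V$:
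\begin{equation}\label{eq:plant}
 \E\ip{V}{Y-W^0}=\sqrt h\,\big(\|V_{4T}\|^2-\|V_\tau\|^2\big)\ge\sqrt h\,\big(g(T)-g(4T)\big).
\end{equation}

At the same time, $Y$ is almost Gaussian. Given $\mG_\tau$, the vector $V^*$ has the same law as $V$, and $W^0$ is a Gaussian independent of it. Apply Fact~\ref{fact:immse} to this conditional law of $V^*-V_\tau$. The estimation error at parameter $s$ averages to $g(\tau+s)$, because $\xi_{\tau+s}-\xi_\tau$ is an observation of exactly this strength. By convexity of relative entropy,
\[
 \KL(Y)\le\frac12\int_0^h\big(g(\tau)-g(\tau+s)\big)\,ds\le\frac{h^2}{2T}.
\]
So there is a Gaussian $W$ with $\|W-Y\|\le h/\sqrt T$. Both $\|W^0-X\|$ and $\|W-X\|$ are at most $5\sqrt T$. Applying the hypothesis to $W^0$ and to $W$ gives
\[
 \E\ip{V}{Y-W^0}\le10\,\eta\,2^{-bj}\sqrt T+h/\sqrt T=11\,\theta\sqrt h.
\]
Together with~\eqref{eq:plant}, this is the claimed bound.
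\end{proof}

\subsection{Noise stability of the gradient}\label{sec:stable}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $B$ be a Brownian motion and $X=B_1$. Let $\delta=1-\rho^2$, to be chosen at the end. For $\tau<1$, let $H_\tau$ be the Hessian at $B_\tau$ of the smooth convex function $x\mapsto\E F(x+B_{1-\tau})$. Then $H_\tau\succeq0$, and It\^o's formula gives
\[
 \nabla F(X)-\E[\nabla F(X)\mid B_{1-\delta}]=\int_{1-\delta}^1H_\tau\,dB_\tau.
\]
The first inequality of the proposition is therefore equivalent to
\begin{equation}\label{eq:late}
 \E\int_{1-\delta}^1\tr H_\tau^2\,d\tau\le\tfrac12\|\nabla F(X)\|^2.
\end{equation}
The second follows from the first, since $\Var F(X)=\int_0^1\|\E[\nabla F(X)\mid B_\tau]\|^2\,d\tau$ and the integrand is nondecreasing.

\medskip\noindent\emph{Step 1: Reduction to one scale.}
For dyadic $t$, let $P^t_\tau$ be the projection onto the eigenspaces of $H_\tau$ with eigenvalue greater than $1/t$. Put $R_t^2=\E\int_{1-\delta}^1\tr P_\tau^t\,d\tau$. Every $\lambda>0$ satisfies $\lambda^2\le4\sum_{t:\,1/t<\lambda}t^{-2}$, so the left side of~\eqref{eq:late} is at most $4\sum_tR_t^2/t^2$.

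Let $\omega=\alpha/2$ and define
\[
 a_t=\sum_{s\text{ dyadic}}\frac{\E\ell_s(X)}{s}\,\min\Big(\frac st,\frac ts\Big)^{\omega}.
\]
By Lemma~\ref{lem:prox}(c), we have $\sum_ta_t\le C_1\|\nabla F(X)\|^2$ for some $C_1=C_1(\kappa)$. It thus suffices to show that $R_t^2/t^2\le a_t/(8C_1)$ for all dyadic $t$.

Suppose this fails for some $t$. Write $R=R_t>0$, $P_\tau=P_\tau^t$ and $\Delta=R^2/t$. Then, for all dyadic $s$,
\begin{equation}\label{eq:env}
 \E\ell_s(X)\le8C_1\Delta\max\big((s/t)^{1-\omega},(s/t)^{1+\omega}\big).
\end{equation}
Let $M\ge1$, and let $W$ be any Gaussian with $\|W-X\|\le MR$. Note that $\E\ell_s(W)=\E\ell_s(X)$. Lemma~\ref{lem:prox}(a),(b), with a dyadic $s\in[Mt,2Mt)$, gives
\begin{equation}\label{eq:growth}
 \E D(W,X)\le C\Delta M^{1+\omega}.
\end{equation}
We now derive a contradiction for small $\delta$. None of the constants below depends on $\delta$.

\medskip\noindent\emph{Step 2: A reflection changes the gradient.}
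Put $U=\int_{1-\delta}^1P_\tau\,dB_\tau$ and $X'=X-2U$, so that $\|U\|=R$. The matrices $I-2P_\tau$ are orthogonal, so $X'$ is a Gaussian by L\'evy's characterization. In particular $\E F(X')=\E F(X)$, and It\^o's isometry gives
\[
 \E D(X',X)=2\,\E\ip{\nabla F(X)}{U}=2\,\E\int_{1-\delta}^1\tr(H_\tau P_\tau)\,d\tau\ge2\Delta.
\]
Now fix a dyadic $s$ for which $s/t$ is a small constant. By~\eqref{eq:env}, we can choose this constant so that the two terms $\ell_s$ in Lemma~\ref{lem:prox}(b) contribute at most $\Delta$ to the bound on $\E D(X',X)$. Then $\E\ip{p_s(X)-p_s(X')}{U}\ge c\Delta$. Set
\[
 V=\frac{s}{2R}\big(p_s(X)-p_s(X')\big).
\]
By Lemma~\ref{lem:prox}(a), and because $s\Delta/R$ is a constant multiple of $R$,
\begin{equation}\label{eq:VU}
 \|V\|\le1,\qquad\E\ip{V}{U}\ge c_1R,\qquad\text{where }c_1=c_1(\kappa)>0.
\end{equation}

\medskip\noindent\emph{Step 3: The change can be decoded.}
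By~\eqref{eq:env}, we have $\E D(X,J_sX)\le C\Delta$. By Lemma~\ref{lem:geom}(c), \eqref{eq:env} and~\eqref{eq:growth}, we also have
\[
 \E D(X,J_sX')\le C\big(\kappa\,\E D(X',X)+\E\ell_s(X')\big)\le C\Delta.
\]
Let $W$ be as in~\eqref{eq:growth}. Apply Lemma~\ref{lem:geom}(b) with $x=X$ and $v=W-X$, once for $y=J_sX$ and once for $y=J_sX'$. For every $\lambda\in(0,1]$, this gives
\[
 \E|\ip{V}{W-X}|\le CR\,\big(\lambda^{-1}+\lambda^\alpha M^{1+\omega}\big).
\]
For $\lambda=M^{-(1+\omega)/(1+\alpha)}$, the right side is $CRM^{1-b}$, where $b=\omega/(1+\alpha)$. Hence, for any $M_0\ge1$, Lemma~\ref{lem:decode} applies with $M_0R$ in place of $R$ and with $\eta=CM_0^{-b}$. Choose $M_0=M_0(\kappa)$ so large that $\|V-\hat V\|\le c_1/2$. By~\eqref{eq:VU},
\begin{equation}\label{eq:hatVU}
 \E\ip{\hat V}{U}\ge c_1R/2.
\end{equation}

\medskip\noindent\emph{Step 4: The contradiction.}
We can write $U=\frac{\sqrt\delta}2(Z-Z')$, where
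\[
 Z=\delta^{-1/2}(B_1-B_{1-\delta}),\qquad Z'=\delta^{-1/2}\int_{1-\delta}^1(I-2P_\tau)\,dB_\tau
\]
are both Gaussians. By Lemma~\ref{lem:decode}(b), we have $|\E\ip{\hat V}{Z}|=|\E\ip{\hat V}{Z-Z^0}|\le M_0R$, and the same holds for $Z'$. So $\E\ip{\hat V}{U}\le\sqrt\delta\,M_0R$. This contradicts~\eqref{eq:hatVU} once $\sqrt\delta<c_1/(2M_0)$.
\end{proof}

\subsection{The gradient does not degenerate}\label{sec:nondeg}

Call a random vector $X$ \emph{$a$-spread} if $\ip vX$ has a density bounded by $a$ for every unit vector $v$. From here on, $L\ge2$ is a bound on relative entropy, and we absorb constant factors into powers of $L$. The next lemma says that a spread vector of small relative entropy cannot lie on a very thin sheet, even if the normal of the sheet is allowed to vary.

\begin{lemma}\label{lem:sheet}
Let $X$ be $4$-spread, with $\KL(X)\le L$ and with values in a Borel set $A$. Let $b\in(0,1)$, and let $\nu$ be a measurable field of unit vectors on $A$ such that
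\[
 |\ip{\nu(x)}{y-x}|\le w\,(1+|x-y|)^{1-b}\qquad\text{for all }x,y\in A.
\]
Then $w\ge L^{-C'_b}$, where $C'_b$ depends only on $b$.
\end{lemma}

\begin{proof}
We may assume $w\le1$. Let $\mu$ be the law of $X$, and put $V=\nu(X)$. Let $r\ge\sqrt L$, and let $W$ be a Gaussian with $\|W-X\|\le r$. By Fact~\ref{fact:tal}, there is a $W'\sim\mu$ with $\|W'-W\|\le\sqrt{2L}$. As $W'\in A$,
\[
 |\E\ip{V}{W-X}|\le\sqrt{2L}+\big(1+r+\sqrt{2L}\big)^{1-b}\le6\sqrt L\,r^{1-b}.
\]
So Lemma~\ref{lem:decode} applies for every $R\ge\sqrt L$, with $\eta=6\sqrt L\,R^{-b}$. Take $R$ to be a power of $L$, with exponent depending only on $b$, such that $\|V-\hat V\|\le1/(200\sqrt L)$. Then $\E|\hat V|\ge1/2$. Moreover, there is a Gaussian $W^0$ independent of $\hat V$ with $\|W^0-X\|\le2R$.

For $v\neq0$, let $\mu_v^+$ and $\mu_v^-$ be $\mu$ conditioned on $\ip v\cdot$ lying above and below its median, respectively. For $v=0$, let both be $\mu$. By~\eqref{eq:cond}, these measures have relative entropy at most $3L$. A real random variable with density at most $4$ has mean distance at least $1/16$ from its median. So the means of $\ip v\cdot$ under $\mu_v^+$ and $\mu_v^-$ differ by at least $|v|/8$.

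Conditionally on $\hat V$, use Fact~\ref{fact:tal} to couple $W^0$ with $W^\pm\sim\mu_{\hat V}^\pm$. Then $W^\pm\in A$, $\|W^\pm-W^0\|\le\sqrt{6L}$ and $\|W^\pm-X\|\le5R$. On the one hand,
\[
 \E\ip{V}{W^+-W^-}\ge\frac{\E|\hat V|}{8}-2\sqrt{6L}\,\|V-\hat V\|\ge\frac1{32}.
\]
On the other hand, the hypothesis bounds the left side by $2w(1+5R)$. Hence $w\ge1/(384R)$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $F$ be nonconstant, and let $X$ be $1$-spread, with $\KL(X)\le L$ and $F(X)\le0$ almost surely. After multiplying $F$ by a positive number, the closed set
\[
 A=\{x:\ F(x)\le0,\ \Lambda(x)\le1,\ |\nabla F(x)|\ge\beta\}
\]
satisfies $\gamma(A)\ge e^{-3L}$, where $\beta=L^{-C}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$. By Lemma~\ref{lem:local}(c), $\Lambda$ is positive everywhere. Scale $F$ so that $1$ is a median of $\Lambda$ under $\gauss$. By~\eqref{eq:dist} and Markov's inequality, with probability at least $3/4$ the point $X$ is within distance $C\sqrt L$ of both $\{\Lambda\le1\}$ and $\{\Lambda\ge1\}$. By Lemma~\ref{lem:local}(c), there is thus an $N=L^C$ such that $A_0=\{1/N\le\Lambda\le N\}$ has $\mu(A_0)\ge3/4$.

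Let $\theta\in(0,1/2]$, and put $A_1=\{x\in A_0:|\nabla F(x)|\le\theta/N\}$. Suppose that $\mu(A_1)\ge1/4$. For $x,y\in A_1$, write $d=1+|x-y|$. We have $\Omega(x)\ge1/(2N)$, and so
\[
 \phi_x(y-x)\le\ip{\nabla F(y)-\nabla F(x)}{y-x}\le4\theta d\,\Omega(x).
\]
Choose measurably a maximizer $v=v(x)$ in the definition of $\Omega(x)$, and let $\nu(x)$ be the direction of $\nabla F(x+v)-\nabla F(x)$. This difference has length at least $\phi_x(v)=\Omega(x)$, and $D(x,x+v)\le\kappa\,\Omega(x)$. Lemma~\ref{lem:geom}(b), with $\lambda=\theta^{-1/(1+\kappa)}d^{-1/(1+\alpha)}$, now gives
\[
 |\ip{\nu(x)}{y-x}|\le\kappa\lambda^{-1}+C\max(\lambda^\alpha,\lambda^\kappa)\,\theta d\le C\,\theta^{1/(1+\kappa)}\,d^{1/(1+\alpha)}.
\]
The measure $\mu_{A_1}$ is $4$-spread, and has relative entropy at most $6L$ by~\eqref{eq:cond}. If $\theta=L^{-C}$ with $C$ large enough, this contradicts Lemma~\ref{lem:sheet}.

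For this $\theta$, we thus have $\mu(A_0\setminus A_1)\ge1/2$. Divide $F$ by $N$ and set $\beta=\theta/N^2$. Then $\mu(A)\ge1/2$, and~\eqref{eq:cond} gives $\gamma(A)\ge e^{-3L}$.
\end{proof}

\subsection{Descending into the interior}

\begin{proposition}\label{prop:deep}
Let $K=\{F\le0\}$. Suppose that some $1$-spread random vector $X$ with $\KL(X)\le L$ takes its values in $K$. Then $\gamma(K_{-r})\ge\exp(-L^C)$ for some $r\ge L^{-C}$.
\end{proposition}

\begin{proof}
If $F$ is constant, then $K=\R^n$. Otherwise, take $A$ and $\beta$ from Lemma~\ref{lem:nondeg}. We use two parameters $h,\tau\in(0,1]$, chosen below, and put $\sigma=\tau/\sqrt L$.

Write a Gaussian as $Z+\sigma G$, where $Z\sim\mathcal N(0,(1-\sigma^2)I)$ and $G\sim\gauss$ are independent. Call $z$ \emph{good} if $\Pr[z+\sigma G\in A]\ge e^{-4L}$. Then $Z$ is good with probability at least $e^{-3L}-e^{-4L}\ge e^{-4L}$. So it suffices to fix a good $z$ and to show that $Y=z+\sigma G$ lies in $K_{-r}$ with probability at least $\exp(-L^C)$.

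By~\eqref{eq:dist} and Gaussian concentration, the $L_q$-norm of $\dist(Y,A)$ is $O_q(\tau)$ for every $q\ge1$. Compare $Y$ with a nearest point of $A$, using Lemma~\ref{lem:local}. This gives
\begin{equation}\label{eq:cell}
 \E F(Y)\le C\tau,\qquad\E|\nabla F(Y)|\ge\beta-C\tau^\alpha,\qquad\E\Lambda(Y)^q=O_{\kappa,q}(1).
\end{equation}
Let $\rho$ be as in Proposition~\ref{prop:stable}, and write $G=\rho G_0+\sqrt{1-\rho^2}\,G_1$ with independent Gaussians $G_0,G_1$. Define
\[
 \bar p=\E[\nabla F(Y)\mid G_0],\qquad Y'=Y-h\bar p.
\]
By~\eqref{eq:cell} and Jensen's inequality, $\E|\bar p|^q=O_{\kappa,q}(1)$. Proposition~\ref{prop:stable}, applied to $x\mapsto F(z+\sigma x)$, gives $\|\bar p\|^2\ge\frac12\|\nabla F(Y)\|^2$. If $C\tau^\alpha\le\beta/2$, this is at least $\beta^2/8$. By Lemma~\ref{lem:geom}(a), we have $\phi_Y(-h\bar p)\le h^{1+\alpha}\Lambda(Y)(1+|\bar p|)^{1+\kappa}$. Therefore
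\[
 \E F(Y')=\E F(Y)-h\|\bar p\|^2+\E\phi_Y(-h\bar p)\le C\tau-h\beta^2/8+Ch^{1+\alpha}.
\]
Choose $h=(c\beta^2)^\kappa$ and $\tau=ch\beta^2$ for a small enough constant $c$. Then $C\tau^\alpha\le\beta/2$ holds, and $\E F(Y')\le-\zeta$, where $\zeta=h\beta^2/16$. Both $\zeta$ and $\sigma$ are at least $L^{-C}$.

The Poincar\'e inequality and~\eqref{eq:cell} give $\Var F(Y)\le C$. Lemma~\ref{lem:local} gives $\|F(Y')-F(Y)\|\le C$ and $\E\Lambda(Y')\le C$. Hence $\Var F(Y')\le C$, and Cantelli's inequality shows that $F(Y')\le-\zeta/2$ with probability at least $c\zeta^2$. By Markov's inequality, we may also require $\Lambda(Y')\le C\zeta^{-2}$, at the cost of half of this probability. On the resulting event, Lemma~\ref{lem:local}(a) shows that $F\le0$ on the ball of radius $r=c\zeta^3$ around $Y'$. Thus
\[
 \Pr[Y'\in K_{-r}]\ge c\zeta^2.
\]

It remains to pass from $Y'$ to $Y$. We have $Y'=z+\sigma G'$, where $G'$ is obtained from $G$ by shifting $G_1$ by a function of $G_0$. By the chain rule and data processing,
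\[
 \KL(G')\le\frac{h^2\|\bar p\|^2}{2(1-\rho^2)\sigma^2}\le L^C.
\]
Applying~\eqref{eq:cond} to the law of $G'$ gives $\Pr[Y\in K_{-r}]\ge\exp(-L^C)$.
\end{proof}

\subsection{From depth to surface area}

The set $K$ may be thin or have tiny measure. We handle this by an affine change of variables, which does not affect $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\{F\le0\}$. If $K=\R^n$, or if $K$ lies in a hyperplane, then $\GSA(K)\le1$. Otherwise, let $x_0$ and $\Sigma$ be the mean and covariance of $\gamma_K$. By the Brascamp--Lieb inequality~\cite{BL76}, the eigenvalues of $\Sigma$ satisfy $0<\sigma_1^2\le\dots\le\sigma_n^2\le1$.

Put $S(y)=x_0+\Sigma^{1/2}y$ and $K'=\{F\circ S\le0\}$. Let $\mu$ be the image of $\gamma_K$ under $S^{-1}$. It is log-concave with mean zero and identity covariance, so it is $1$-spread~\cite[Lemma 5.5]{LV07}. Its density with respect to $\gauss$ is $\mathbf 1_{K'}e^Q$, where
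\[
 Q(y)=\tfrac12|y|^2-\tfrac12|S(y)|^2+\log\big(\sigma_1\cdots\sigma_n/\gamma(K)\big)
\]
is a convex quadratic. A Gaussian $G$ has the same first two moments as $\mu$. Hence
\[
 \KL(\mu)=\E Q(G)=\log\frac1{\gamma(K)}-\frac{|x_0|^2}2-\frac12\sum_{i=1}^n\big(\sigma_i^2-1-\log\sigma_i^2\big).
\]
Set $L=3+\log(\sigma_1/\gamma(K))$. We treat the term $i=1$ separately, and use $t-1-\log t\ge(1-t)^2/2$, valid on $(0,1]$, for the others. This gives
\[
 \KL(\mu)+\frac{|x_0|^2}2+\frac14\sum_{i\ge2}(1-\sigma_i^2)^2\le L-\frac52.
\]
It follows that $L\ge2$, that $\KL(\mu)\le L$, and that
\[
 \|\nabla Q(G)\|^2=\sum_{i}(1-\sigma_i^2)^2+|\Sigma^{1/2}x_0|^2\le4L.
\]

Proposition~\ref{prop:deep}, applied to $F\circ S$, gives an $r\ge L^{-C}$ with $\gamma(K'_{-r})\ge\exp(-L^C)$. Let $Y$ have the law $\gauss$ conditioned on $K'_{-r}$. By Fact~\ref{fact:tal}, we can couple it with $G$ so that $\|Y-G\|\le L^C$. Since $Q$ is convex and $\E Q(G)\ge0$,
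\[
 \E Q(Y)\ge\E Q(G)-\|\nabla Q(G)\|\,\|Y-G\|\ge-L^C.
\]
Jensen's inequality now yields $\mu(K'_{-r})=\gamma(K'_{-r})\,\E e^{Q(Y)}\ge\exp(-L^C)$.

Finally, $S(K'_{-r})\subseteq K_{-\sigma_1r}$, so $\gamma(K_{-\sigma_1r})\ge\gamma(K)\exp(-L^C)$. By~\eqref{eq:prekopa},
\[
 \GSA(K)\le\frac{\gamma(K)}{\sigma_1}\,L^C=e^{3-L}L^C.
\]
The right side is bounded over $L\ge2$ by a constant that depends only on $\kappa$.
\end{proof}

\section{Proof of the dichotomy}\label{sec:dich}

We use two known results on \emph{polyhedra}, by which we mean intersections of finitely many halfspaces.

\begin{fact}[{\cite{Bal93,Naz03}}]\label{fact:ball}
Convex sets in $\R^n$ have surface area $O(n^{1/4})$, and some polyhedra have surface area $\Omega(n^{1/4})$.
\end{fact}

\begin{fact}[{\cite{KOS08}}]\label{fact:kos}
There is an $\e_0>0$ such that PAC learning polyhedra under $\gauss$ to error $\e_0$, with probability $3/4$, requires $2^{\Omega(\sqrt n)}$ examples.
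\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If $\mF$ is balanced, then every $F\in\mF_n$ is $\kappa$-balanced, because its restrictions to lines belong to $\mF_1$. Part (a) thus follows from Theorem~\ref{thm:main} and~\cite[Corollary 1.3]{PSW26}.

Suppose that $\mF$ is not balanced. We claim that for every $M\ge1$ there is a $\psi_M\in\mF_1$ with
\begin{equation}\label{eq:hinge}
 \psi_M\ge0\text{ on }\R,\qquad\psi_M\le1\text{ on }[-M,0],\qquad\psi_M\ge M\text{ on }[1/M,\infty).
\end{equation}
Take a $\psi\in\mF_1$ that is not $M^3$-balanced. If $\psi$ is differentiable, an affine substitution lets us assume that $D(0,1)>M^3D(1,0)$. After subtracting the tangent at $0$, we have $\psi\ge0$, $\psi(0)=0$ and $\psi'(1)>M^3\psi(1)$. In particular $\psi(1)>0$, and $\psi_M(t)=\psi(1+t/M)/\psi(1)$ satisfies~\eqref{eq:hinge}. If $\psi$ is not differentiable, move a kink to $0$ and subtract the left tangent there. Then $\psi\ge0$, $\psi(t)=o(|t|)$ as $t\uparrow0$, and $\psi(t)\ge at$ for some $a>0$. Now $\psi_M(t)=M^2\psi(st)/(as)$ satisfies~\eqref{eq:hinge} for small $s>0$.

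Let $P=\{\ell_1\le0,\dots,\ell_k\le0\}$ be a polyhedron, and let $M>k$. The set $K^M=\{\sum_i\psi_M(\ell_i)\le k\}$ belongs to $\mC_n(\mF)$, and
\[
 \{-M\le\ell_i\le0\text{ for all }i\}\ \subseteq\ K^M\ \subseteq\ \{\ell_i<1/M\text{ for all }i\}.
\]
As $M\to\infty$, we therefore have $\gamma(K^M\triangle P)\to0$, and $\liminf\gamma((K^M)_r)\ge\gamma(P_r)$ for each $r>0$. If $\gamma(P)>0$, the first inequality in~\eqref{eq:prekopa} gives
\[
 \liminf_{M\to\infty}\GSA(K^M)\ge\frac{\gamma(P)}r\log\frac{\gamma(P_r)}{\gamma(P)},
\]
and the right side tends to $\GSA(P)$ as $r\to0$. With Fact~\ref{fact:ball}, this proves the claim on surface area.

Now let an algorithm learn $\mC_n(\mF)$ to error $\e_0/2$ from $m$ examples, with probability $0.9$. Given $P$, choose $M$ so that $\gamma(K^M\triangle P)\le\min(\e_0/2,1/(10m))$. With probability at least $0.9$, the sets $P$ and $K^M$ label all $m$ examples alike. So the same algorithm learns $P$ to error $\e_0$ with probability at least $0.8$. Fact~\ref{fact:kos} gives $m\ge2^{\Omega(\sqrt n)}$.
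\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Let $\psi(t)=|t|^p$, with divergence $D_\psi$. The ratio $D_\psi(y,x)/D_\psi(x,y)$ is homogeneous of degree $0$ and continuous where $x\ne y$. It tends to $1$ at the two points of the unit circle with $x=y$, since $\psi''$ is continuous and positive away from $0$. So the ratio is bounded, and $\psi$ is $\kappa_p$-balanced for some $\kappa_p$. This gives (a).

For (b), the function $F(x,z)=\|Ax+Bz+a\|_p^p$ is $\kappa_p$-balanced, and $\bar F(x)=\min_zF(x,z)$ is attained at some $z_x$. The convex function $\bar F$ is touched from above at $x$ by $F(\cdot,z_x)$, so it is differentiable, with $\nabla F(x,z_x)=(\nabla\bar F(x),0)$. Hence $D_{\bar F}(y,x)=D_F((y,z_y),(x,z_x))$, and $\bar F$ is $\kappa_p$-balanced.

For (c), the function $\tr\psi(M)$ on symmetric matrices has gradient $\psi'(M)$. Let $M$ and $N$ have orthonormal eigenvectors $u_i$ and $v_j$, with eigenvalues $\lambda_i$ and $\mu_j$. Expanding the traces gives $D(M,N)=\sum_{i,j}\ip{u_i}{v_j}^2D_\psi(\lambda_i,\mu_j)$. So this function is convex and $\kappa_p$-balanced.

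Finally, by Lemma~\ref{lem:geom}(a), a balanced function on $\R$ that is not affine grows at most polynomially, and it grows superlinearly in both directions (see also~\eqref{eq:reflect}). Each of the four remaining activations violates this, so Theorem~\ref{thm:dich}(b) applies.
\end{proof}

\section{Comparison with previous work}\label{sec:compare}

\subsection{Comparison to \cite{Kan11}}

Kane's theorem is the closest precedent for Theorem~\ref{thm:main}. It too turns a one-dimensional property into a dimension-free bound: a polynomial of degree $k$ changes sign at most $2k$ times along a random ellipse $X\cos\theta+Y\sin\theta$. It covers the sets~\eqref{eq:example} when $p$ is an even integer, gives a linear dependence on the degree, and needs no convexity.

Balanced functions admit no such count. Every sufficiently $C^2$-small perturbation of $|x|^2-1$ is $2$-balanced, and it can change sign arbitrarily often on the unit circle. In the same way, these sets shatter every finite subset of the circle, so the class has infinite VC dimension already in the plane.

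For networks whose output weights may have both signs, a dichotomy follows from known results. A polynomial activation falls under Kane's theorem, and any other continuous activation gives a dense class~\cite{LLPS93}. Theorem~\ref{thm:dich} is the counterpart for convex activations and nonnegative weights, where the tractable side is much larger.

\subsection{Comparison to \cite{KOS08} and \cite{PSW26}}

These works convert a surface area bound into a learning algorithm, and we use that conversion unchanged. The lower bounds for convex sets in~\cite{Naz03,KOS08} also do most of the work in Theorem~\ref{thm:dich}(b). What is new is that the evident obstruction~\eqref{eq:hinge} is the only one.

The proof in~\cite{PSW26} passes from surface area to noise stability. Ours runs in the opposite direction, from noise stability of $\nabla F$ to the surface area of every sublevel set. Convexity makes this possible, through~\eqref{eq:prekopa}.

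\subsection{Comparison to work on superconcentration and localization}

Chatterjee~\cite{Cha14} showed that superconcentration is equivalent to noise sensitivity of the gradient, and that for maxima of Gaussian fields it forces many nearly orthogonal near-maximizers. Proposition~\ref{prop:stable} is in the same spirit: superconcentration of a convex function forces a strong asymmetry along some line.

Several of our tools are borrowed. The observation process in Lemma~\ref{lem:decode} is Eldan's stochastic localization~\cite{Eld13}, in the information-theoretic form of~\cite{EM22}; the lemma itself can be read as a localized form of Sudakov minoration. The coupling of $X$ and $X'$ is a variant of reflection coupling~\cite{LR86}. The sequence $(a_t)$ is a frequency envelope in the sense of~\cite{Tao01}. Estimates like those of Lemma~\ref{lem:geom} are familiar from the study of the engulfing property~\cite{FM04}. We prove them below to make clear that the constants do not depend on $n$.

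\begin{thebibliography}{DKPZ21}\small
\bibitem[Bal93]{Bal93} K. Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem[BBT17]{BBT17} H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42, 2017.
\bibitem[BL76]{BL76} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[Cha14]{Cha14} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem[DKPZ21]{DKPZ21} I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}, 2021.
\bibitem[Eld13]{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
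\bibitem[EM22]{EM22} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem[FM04]{FM04} L. Forzani, D. Maldonado. Properties of the solutions to the Monge--Amp\`ere equation. \emph{Nonlinear Anal.} 57, 2004.
\bibitem[GSV05]{GSV05} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem[Kan11]{Kan11} D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 2011.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.
\bibitem[KOS08]{KOS08} A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem[KSS94]{KSS94} M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. \emph{Mach. Learn.} 17, 1994.
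\bibitem[KSTV26]{KSTV26} A. Klivans, K. Stavropoulos, S. Tikhonov, A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.
\bibitem[LLPS93]{LLPS93} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem[LMZ26]{LMZ26} J. Lee, A. Mehrotra, M. Zampetakis. A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072, 2026.
\bibitem[LR86]{LR86} T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14, 1986.
\bibitem[LV07]{LV07} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem[Naz03]{Naz03} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 2003.
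\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem[PSW26]{PSW26} L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[Tao01]{Tao01} T. Tao. Global regularity of wave maps I. Small critical Sobolev norm in high dimension. \emph{Int. Math. Res. Not.}, 2001.
\end{thebibliography}

\appendix
\section{Technical proofs}\label{app}

\subsection{Growth of the Bregman divergence}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Put $f(t)=\phi_x(tv)$ for $t>0$. Then $tf'(t)=D(x+tv,x)+D(x,x+tv)$, which lies between $(1+\alpha)f(t)$ and $(1+\kappa)f(t)$. So $f(t)/t^{1+\alpha}$ is nondecreasing and $f(t)/t^{1+\kappa}$ is nonincreasing. This proves (a).

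For the other parts we use the three-point identity
\begin{equation}\label{eq:three}
 D(z,y)=D(z,x)+D(x,y)-\ip{\nabla F(y)-\nabla F(x)}{z-x}.
\end{equation}
First take $y=x+v$ and $z=x-v$. The inner product is then nonpositive, so by (a),
\begin{equation}\label{eq:reflect}
 \phi_x(-v)\le D(z,y)=\phi_y(-2v)\le2^{1+\kappa}D(x,y)\le\kappa\,2^{1+\kappa}\phi_x(v).
\end{equation}
Next, let $y$ be arbitrary and take $z=x\pm\lambda v$ in~\eqref{eq:three}. Since $D(z,y)\ge0$,
\[
 \pm\lambda\ip{\nabla F(y)-\nabla F(x)}{v}\le D(x,y)+\phi_x(\pm\lambda v).
\]
With (a) and~\eqref{eq:reflect}, this gives (b). Part (c) follows from~\eqref{eq:three} and (b) with $\lambda=1$.
\end{proof}

\subsection{Local estimates}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Lemma~\ref{lem:geom}(a) gives $\phi_x(v)\le\Omega(x)\max(|v|^{1+\alpha},|v|^{1+\kappa})$, which implies (a). The function $\phi_x$ is convex and nonnegative, so $|v|\,|\nabla\phi_x(v)|\le\max_{|w|\le2|v|}\phi_x(w)$. As $\nabla\phi_x(y-x)=\nabla F(y)-\nabla F(x)$, this gives (b). By (b), we have $|\nabla F|\le C(1+d)^\kappa\Lambda(x)$ on the unit ball around $y$. Since $\Lambda(y)$ is at most three times the maximum of $|\nabla F|$ on that ball, (c) follows.
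\end{proof}

\subsection{The proximal map}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
The optimality condition for $J_sx$ is $x=J_sx+s\,p_s(x)$. Therefore
\[
 \ip{p_s(x)-p_s(y)}{x-y}=D(J_sx,J_sy)+D(J_sy,J_sx)+s\,|p_s(x)-p_s(y)|^2.
\]
This gives (a) by Cauchy--Schwarz. It also shows that the left side is at least $D(J_sy,J_sx)$. Two applications of Lemma~\ref{lem:geom}(c) give
\[
 D(y,x)\le C\big(D(y,J_sy)+D(J_sy,J_sx)+D(J_sx,x)\big),
\]
and (b) follows because $D(J_sx,x)\le\kappa\,\ell_s(x)$.

For (c), fix $x$ and put $m_s=F(x)-\min_y\big(F(y)+|y-x|^2/(2s)\big)$. Evaluating at $y=J_sx$ shows that $m_s=\ell_s+\frac s2|p_s|^2$. The tangent plane at $x$ shows that $0\le m_s\le\frac s2|\nabla F(x)|^2$. The tangent plane at $J_sx$ gives $F(y)\ge F(x)-\ell_s+\ip{p_s}{y-x}$ for all $y$, and hence
\[
 m_{2s}\le\ell_s+s|p_s|^2=2m_s-\ell_s.
\]
Thus $\ell_s/s\le2\big(m_s/s-m_{2s}/(2s)\big)$. The sum over dyadic $s$ telescopes, and is at most $|\nabla F(x)|^2$.
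\end{proof}

\end{document}
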